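\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{cite}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{booktabs}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newenvironment{proofof}[1]
  {\par\noindent\textit{Proof of #1:}\ }
  {\hfill$\blacksquare$\par\medskip}

\newcommand{\Tsup}{T^{\mathrm{sup}}}
\newcommand{\cp}{c_{\mathrm{p}}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Pz}{\mathcal{P}_{\mathrm{z}}}
\newcommand{\as}{\alpha_{\star}}
\newcommand{\ff}{\mathrm{f}}

\title{\LARGE \bf
Static Versus Dynamic Hydraulic Balancing of Parallel Heat Emitters:\\
The Exact Worst-Case Capacity Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}


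\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Heat emitters that share a pump compete for water. The flow can be distributed statically, by fixed presets on thermostatic valves, or dynamically, by a controller that coordinates all valves. In this paper, we determine the worst-case gap between the two. We consider parallel effectiveness--NTU emitters, one pump with a quadratic curve, an arbitrary linear network of zones and walls, and a common constant set point and supply temperature. Coordination restores the set point under all time-varying loads within any fraction $\alpha<1$ of the heating capacity. We show that ideal thermostats with presets proportional to emitter size do the same in every such building if $\alpha<\as$, where $\as$ is defined by an explicit inequality for two emitters. Conversely, for every $\alpha>\as$, there is a building in which no controller does so if each valve sees only its own zone temperature and comes to rest under constant loads. We prove that $0.7\le\as<0.822$, and numerically $\as\approx0.82$. Without presets, thermostats guarantee no positive fraction of the capacity.
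\end{abstract}

\section{INTRODUCTION}\label{sec:introduction}

In a building heated by radiators, each valve that opens lowers the pressure available to the others. The traditional remedy is \emph{static} hydraulic balancing: an installer limits the opening of each valve once, and local thermostats do the rest~\cite{hakansson}. The alternative is \emph{dynamic} balancing, in which a controller sets all valves jointly and in real time. It requires communication and online computation, so it is important to know what it can guarantee that static balancing cannot.

Chanfreut, Shakhesi, Lazar, and Heemels~\cite{chanfreut} perform dynamic balancing by model predictive control (MPC), using a Koopman bilinearization. Their model combines three effects: zones exchange heat through walls, emitters share a pump, and the heat output of an emitter saturates as its flow grows. Their work rests on the premise that comfort requires coordinated valves. In their simulations, accounting for the hydraulic coupling improves the performance by at least $10.9\%$. This leaves open whether well-designed local controllers could replace coordination, and how large the gap can be in other buildings.

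The closest theoretical results suggest that there is no gap as long as the demand can be met. Agner and Rantzer~\cite{agner_pi}, extending the linear analysis in~\cite{agner_aw}, prove that decentralized anti-windup PI control of a capacity-limited network converges globally to an equilibrium that minimizes a weighted sum of the errors. Coordination is used there, and in~\cite{agner_bottleneck}, to share a shortage fairly. However, the agents in~\cite{agner_pi} exchange no heat, the disturbances are constant, and the heating application takes heat to be proportional to flow. With the three effects of~\cite{chanfreut}, a different behavior appears. A cold zone draws heat from its neighbor. The neighbor's emitter is close to saturation and needs much more water to replace this heat, which in turn keeps the first zone cold. The building can then remain cold although the pump is adequate. A comparable loss of capacity under local rules is known for manufacturing networks~\cite{kumar}.

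We measure this loss by the fraction of the \emph{capacity region}, i.e., of the set of loads that some valve setting can meet, within which a controller always restores the set point. We adopt the parallel configuration of~\cite{chanfreut}, with walls as states, valves that can close, and a common constant set point and supply temperature. The contributions are the following:
\begin{enumerate}
\item We reduce the worst case of static balancing, over any number of emitters of any sizes and resistances, to a network with two emitters. This defines a constant $\as\in[0.7,0.822)$, whose numerical value is about $0.82$.
\item We prove that ideal thermostats with presets proportional to emitter size achieve every fraction below $\as$. This holds in every building, from every initial state, and for time-varying loads. Without presets, the guaranteed fraction is zero.
\item We prove that $\as$ cannot be improved by any decentralized controller that uses only the local temperature and whose valves settle under constant loads, even if it is designed with full knowledge of the building. A coordinated law without a thermal model achieves every fraction below one.
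\end{enumerate}
In this sense, coordination is worth exactly a factor $1/\as$ in the worst case, and the installers' practice of presetting by radiator size, suitably scaled, is an optimal decentralized design. The reduction to two branches is modeled on the analysis of selfish routing~\cite{roughgarden}. The converse splices local histories from different scenarios, as in the impossibility proofs of~\cite{flm,hart}. The coordinated law is the MaxWeight rule of~\cite{tassiulas} and serves as the benchmark.

Section~\ref{sec:modeling} describes the model, and Section~\ref{sec:static} derives the constant $\as$. Section~\ref{sec:control} contains the closed-loop results. Section~\ref{sec:example} gives an example, and Section~\ref{sec:conclusion} closes with open questions.

\section{Modeling}\label{sec:modeling}

This section writes the model of~\cite{chanfreut} in normalized form. The building has $n$ zones with one emitter each. The pump head is $a_{\mathrm p}-b_{\mathrm p}(\sum_i\dot m_i)^2$, with $a_{\mathrm p},b_{\mathrm p}>0$, and flows are measured in units of $\bar M\coloneqq(a_{\mathrm p}/b_{\mathrm p})^{1/2}$. We write $y_+=\max\{y,0\}$ and $y_-=\max\{-y,0\}$.

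\begin{assumption}\label{ass:main}
The emitters are connected in parallel, and each valve can take any position from closed to fully open. All zones have the same constant set point $r$, and the supply temperature $\Tsup>r$ is constant.
\end{assumption}

\subsection{Thermal model}

Let $m_i=\dot m_i/\bar M$ be the flow through emitter $i$. Its \emph{size} is $c_i=U_iA_i/(\cp\bar M)>0$, where $U_iA_i$ is its conductance and $\cp$ is the specific heat of water. By the effectiveness--NTU method~\cite{bergman}, its heat output into a zone at temperature $r$, in units of $\cp\bar M(\Tsup-r)$, is $h_i(m_i)\coloneqq h(m_i,c_i)$, where
\begin{equation}\label{eq:h}
h(m,c)=c\,\varphi(m/c),\qquad \varphi(z)=z\bigl(1-e^{-1/z}\bigr),
\end{equation}
and $h=0$ if $mc=0$. The function $\varphi$ is strictly increasing and concave, with $\varphi(z)\le\min\{z,1\}$ and $\varphi(\infty)=1$. Moreover, $h(m,c)\to m$ as $c\to\infty$, uniformly for $m\in[0,1]$.

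Zones and walls are both called nodes. As a reference, take a trajectory in which all zones are held at $r$ and the walls follow their own dynamics. The \emph{load} $d_i(t)$ is the normalized heat that zone $i$ needs along this trajectory. It collects the effects of the weather and of the solar and internal gains. The \emph{deficit} $x_j$ of node $j$ is its reference temperature minus its actual temperature, divided by $\Tsup-r$. Node $j$ is called \emph{cold} if $x_j>0$. The deficits satisfy
\begin{subequations}\label{eq:plant}
\begin{align}
C_j\dot x_j&=-G_jx_j+\sum_{l}G_{jl}(x_l-x_j)+d_j-q_j,\label{eq:thermal}\\
q_i&=(1+x_i)\,h_i(m_i)\quad\text{for each zone } i,
\end{align}
\end{subequations}
with $d_j=q_j=0$ for walls. Here, $C_j>0$ are heat capacities, $G_j\ge0$ are conductances to the outdoors, and $G_{jl}=G_{lj}\ge0$ are conductances between nodes. In matrix form, $C\dot x=-Lx+d-q$. We assume that every node has a conducting path to the outdoors, so that $L$ is positive definite.

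\subsection{Hydraulic model}

Let $\kappa_i$ be the hydraulic resistance of branch $i$, including its valve, let $\rho$ be the density of water, and let $g$ be the gravitational acceleration. We use the \emph{opening} $k_i=(\rho g b_{\mathrm p}/\kappa_i)^{1/2}\in[0,\bar k_i]$ as the input, where $\bar k_i\in(0,\infty)$ corresponds to a fully open valve. The flow equation of~\cite{chanfreut} becomes
\begin{equation}\label{eq:hyd}
m_i=k_i\sigma,\qquad \sigma=\frac{1}{\sqrt{1+K^2}}=\sqrt{1-M^2},
\end{equation}
where $K=\sum_ik_i$, $M=\sum_im_i$, and $\sigma^2$ is the normalized pressure across the branches. The realizable flows form the set
\begin{equation*}
\Fc=\bigl\{m\ge0:\ M\le1,\ m_i\le\bar k_i\sqrt{1-M^2}\ \text{for all } i\bigr\}.
\end{equation*}
A \emph{building} is any choice of the parameters in \eqref{eq:plant} and \eqref{eq:hyd}.

\subsection{Capacity region and controllers}

The \emph{capacity region} is
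\begin{equation*}
\Qc\coloneqq\bigl\{[h_i(m_i)]_{i=1}^n:\ m\in\Fc\bigr\}.
\end{equation*}
The set $\Fc$ is compact, convex, and down-closed, meaning that $0\le m'\le m\in\Fc$ implies $m'\in\Fc$. Since each $h_i$ is increasing and concave with $h_i(0)=0$, $\Qc$ has the same three properties. It also contains a strictly positive vector. The map from openings to heat outputs $[h_i(m_i)]_{i=1}^n$ is continuous and injective on a compact set, so its inverse is continuous.

\begin{definition}\label{def:serve}
A load is \emph{$\alpha$-admissible} if it is bounded and measurable, and $d(t)\in\alpha\Qc$ for almost all $t$ beyond some time $t_0$. A controller \emph{serves level $\alpha$} if:
\begin{itemize}
\item[(S1)] for every initial state and every $\alpha$-admissible load, a closed-loop solution exists on $[0,\infty)$, and every such solution satisfies $x(t)\to0$;
\item[(S2)] if this load is constant, the openings converge as well.
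\end{itemize}
\end{definition}

Limits of measurable signals are taken outside a null set of times. Condition (S2) excludes valves that hunt forever. For valves of bounded speed it follows from (S1), because Barbalat's lemma gives $\dot x\to0$ and hence $q\to d$.

\begin{definition}\label{def:dec}
A \emph{decentralized controller} consists of one set $\mathcal C_i$ per zone. Its elements are pairs of signals $(x_i,k_i)$ on $[0,\infty)$, with $k_i$ measurable, and every locally absolutely continuous $x_i$ occurs in at least one pair. A closed-loop solution is a solution of \eqref{eq:plant}--\eqref{eq:hyd} with $(x_i,k_i)\in\mathcal C_i$ for all~$i$.
\end{definition}

Each valve may thus use a clock, unlimited memory, and an exact model of the whole building, but its only measurement is the temperature of its zone. This covers local PI, adaptive, and predictive controllers that measure neither flows nor loads.

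\section{A Worst-Case Bound for Static Balancing}\label{sec:static}

\subsection{Choice of the presets}

For $\alpha\in(0,1)$, define the presets
\begin{equation}\label{eq:preset}
k_i^0=\min\{\bar k_i,\ \lambda(\alpha)\,c_i\},\qquad
\lambda(\alpha)\coloneqq\frac{\varphi^{-1}(\alpha)}{\sqrt{1-\alpha^2}}.
\end{equation}
The increasing function $\lambda$ arises as follows. At level $\alpha$, a small emitter may have to deliver almost $\alpha c_i$, which takes the flow $c_i\varphi^{-1}(\alpha)$. At the same time, the other zones may draw a total flow close to $\alpha$, which leaves $\sigma\approx\sqrt{1-\alpha^2}$. The opening $\lambda(\alpha)c_i$ is just enough for this situation.

\subsection{A network with two emitters}

Consider an infinitely large emitter with opening $k$, in parallel with an emitter of size $c$ with opening $\ell$. Their total heat output is
\begin{equation}\label{eq:F}
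F(k,\ell,c)=k\sigma+h(\ell\sigma,c),\quad \sigma=\frac{1}{\sqrt{1+(k+\ell)^2}}.
\end{equation}
With $K=k+\ell$ and $h'=\partial h/\partial m$, differentiation gives
\begin{equation}\label{eq:dF}
\partial_\ell F=\sigma^3\bigl((1+kK)\,h'(\ell\sigma,c)-kK\bigr).
\end{equation}
Hence, opening the second valve can reduce the total heat. We define $\as$ as the largest $\alpha\in(0,1)$ such that
\begin{equation}\label{eq:P}
F\bigl(k,\lambda(\alpha)c,c\bigr)\ \ge\ \alpha\,F(k,\ell,c)\quad\text{for all } k,\ell,c\ge0.
\end{equation}

\begin{proposition}\label{prop:bounds}
The constant $\as$ exists and $0.7\le\as<0.822$.
\end{proposition}

The proof is given in Appendix~\ref{app:proofs}. A numerical search gives $\as\approx0.82$ and $\lambda(\as)\approx4.3$, with the worst case near $(k,\ell,c)=(1,0.35,0.4)$. No proof relies on this search.

\subsection{Reduction to two emitters}

The next lemma extends \eqref{eq:P} to all buildings. It allows some valves to throttle, provided that their emitters deliver at least their share.

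\begin{lemma}[Reduction]\label{lem:key}
Let $\alpha\in(0,1)$, and let $k^0_i$ be given by~\eqref{eq:preset}. Let $m$ and $\sigma$ result from openings $k_i\le k_i^0$, and let $m^*$ and $\sigma^*$ result from arbitrary openings $k^*_i\le\bar k_i$. Suppose that each zone satisfies
\begin{equation}\label{eq:either}
k_i=k_i^0\qquad\text{or}\qquad h_i(m_i)\ge\alpha\,h_i(m_i^*).
\end{equation}
If $\sigma\ge\alpha\sigma^*$, or if $\alpha$ satisfies \eqref{eq:P}, then
\begin{equation}\label{eq:key}
\sum_{i=1}^nh_i(m_i)\ \ge\ \alpha\sum_{i=1}^nh_i(m_i^*).
\end{equation}
\end{lemma}

\begin{proof}
Let $\lambda=\lambda(\alpha)$, $z_i=m_i/c_i$, $z_i^*=m_i^*/c_i$, $\bar z=\lambda\sigma$, and $\tau=\sigma/\sigma^*$. With $s_i\coloneqq\varphi(z_i)-\alpha\varphi(z_i^*)$, the claim is $\sum_ic_is_i\ge0$. All zones have $z_i\le\bar z$. By \eqref{eq:either}, each zone also satisfies at least one of
\begin{equation*}
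\text{(A) } z_i=\bar z,\qquad \text{(B) } z_i\ge\tau z_i^*,\qquad \text{(C) } s_i\ge0,
\end{equation*}
since $k_i=\lambda c_i$ gives (A) and $k_i=\bar k_i$ gives (B). We will use that $\varphi(\theta z)\ge\theta\varphi(z)$ for $\theta\in[0,1]$.

\smallskip
\noindent\textit{Case 1: $\tau\ge\alpha$.}
Then (B) implies (C). If $\sigma\ge\sqrt{1-\alpha^2}$, we have $\varphi(\bar z)\ge\alpha$, so (A) implies (C) too, and the claim follows. Otherwise, $M>\alpha\ge\alpha M^*$. We show that every zone satisfies
\begin{equation}\label{eq:tangent}
s_i\ge\varphi'(\bar z)\,(z_i-\alpha z_i^*).
\end{equation}
Since $s_i\ge\varphi(z_i)-\varphi(\alpha z_i^*)$, concavity gives \eqref{eq:tangent} if $z_i=\bar z$, and also if $\alpha z_i^*\le z_i\le\bar z$. For the remaining zones, (C) holds and the right-hand side is negative. Summing, we obtain $\sum_ic_is_i\ge\varphi'(\bar z)(M-\alpha M^*)\ge0$.

\smallskip
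\noindent\textit{Case 2: $\tau<\alpha$.}
We split each emitter into two parts. Let
\begin{equation*}
\underline z_i=\min\bigl\{\tau z_i^*,\ \varphi^{-1}\bigl(\alpha\varphi(z_i^*)\bigr)\bigr\}.
\end{equation*}
This number satisfies
\begin{equation}\label{eq:low}
\varphi(\underline z_i)-\alpha\varphi(z_i^*)\ge(1-\alpha/\tau)\,\underline z_i .
\end{equation}
Indeed, if $\underline z_i=\tau z_i^*$, the left-hand side is at least $(\tau-\alpha)\varphi(z_i^*)\ge(\tau-\alpha)z_i^*$, and otherwise it is zero. For zones of type (A), set $\beta_i=1$. All other zones have $\underline z_i\le z_i<\bar z$. In both cases, we can therefore write
\begin{equation*}
z_i=(1-\beta_i)\underline z_i+\beta_i\bar z,\qquad\beta_i\in[0,1].
\end{equation*}
We merge the parts by defining
\begin{equation*}
k=\frac1\sigma\sum_i(1-\beta_i)c_i\underline z_i,\qquad c=\sum_i\beta_ic_i .
\end{equation*}
Then $M=(k+\lambda c)\sigma$, so $k+\lambda c=K$. Since $\underline z_i\le\tau z_i^*$, we have $\sum_i(1-\beta_i)c_iz_i^*\ge k\sigma^*$. With $\ell\coloneqq K^*-k$, it follows that
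\begin{equation*}
0\le\sum_i\beta_ic_iz_i^*\le M^*-k\sigma^*=\ell\sigma^*.
\end{equation*}
Thus $\ell\ge0$, and Jensen's inequality gives $\sum_i\beta_ic_i\varphi(z_i^*)\le h(\ell\sigma^*,c)$. Using $\varphi(z_i)\ge(1-\beta_i)\varphi(\underline z_i)+\beta_i\varphi(\bar z)$ and \eqref{eq:low}, we conclude that
\begin{align*}
\sum_ic_is_i&\ge(1-\alpha/\tau)k\sigma+c\,\varphi(\bar z)-\alpha h(\ell\sigma^*,c)\\
&=F(k,\lambda c,c)-\alpha F(k,\ell,c),
\end{align*}
which is nonnegative by \eqref{eq:P}.
\end{proof}

\smallskip
Case 1 also restricts the ways in which \eqref{eq:P} can fail. Given $k,\ell,c>0$, let $(a,b)$ and $\sigma$ be the flows and the value of \eqref{eq:hyd} for the openings $(k,\lambda c)$. Define $(a^*,b^*)$ and $\sigma^*$ likewise for $(k,\ell)$. Apply Case~1 to two zones with sizes $(c_1,c)$ and $\bar k=(k,\max\{\ell,\lambda c\})$, and let $c_1\to\infty$. This shows that $F(k,\lambda c,c)<\alpha F(k,\ell,c)$ requires $\sigma<\alpha\sigma^*$, and hence
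\begin{equation}\label{eq:violation}
a<\alpha a^*,\qquad a+b>a^*+b^*,\qquad b>b^*.
\end{equation}

\section{Controller Design and Its Limits}\label{sec:control}

\subsection{Thermostats with presets}

An \emph{ideal thermostat} with preset $k_i^0$ is the decentralized controller
\begin{equation}\label{eq:thermostat}
k_i\in\begin{cases}\{0\},&x_i<0,\\ [0,k_i^0],&x_i=0,\\ \{k_i^0\},&x_i>0.\end{cases}
\end{equation}
It describes a modulating valve with a vanishing proportional band.

\begin{theorem}[Static balancing]\label{thm:static}
Let Assumption~\ref{ass:main} hold, and let $k_i^0=\min\{\bar k_i,\lambda(\as)c_i\}$. In every building, the thermostats \eqref{eq:thermostat} serve every level $\alpha<\as$. Moreover, let the load be $\alpha$-admissible, and let $\gamma>0$ satisfy $\gamma\mathbf 1\in(\as-\alpha)\Qc$. Then the total time after $t_0$ during which some zone is cold is at most $W(t_0)/\gamma$, where
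\begin{equation*}
W\coloneqq\sum_jC_j(x_j)_+ .
\end{equation*}
\end{theorem}

\begin{proof}
Existence of solutions is shown in Appendix~\ref{app:existence}. Consider any solution and $t\ge t_0$. By convexity, $d(t)+\gamma\mathbf 1\in\as\Qc$. Relations involving derivatives hold almost everywhere.

\smallskip
\noindent\textit{Step 1: The total deficit decreases.}
Let $\Pc$ be the set of cold nodes and $\Pz$ the set of cold zones. A zone $i\notin\Pz$ has either $x_i<0$ and $m_i=0$, or $x_i=0$ and $\dot x_i=0$. In both cases, $q_i=h_i(m_i)$ and
\begin{equation}\label{eq:surplus}
(q_i-d_i)_+\le\sum_{j\in\Pc}G_{ij}x_j .
\end{equation}
Since $\Qc$ is down-closed, there is an $m^*\in\Fc$ with
\begin{equation*}
\as h_i(m_i^*)=\begin{cases}d_i+\gamma,&i\in\Pz,\\ \min\{d_i,q_i\},&i\notin\Pz.\end{cases}
\end{equation*}
Condition \eqref{eq:either} holds for $\as$, and $q_i\ge h_i(m_i)$ on $\Pz$. Lemma~\ref{lem:key} therefore gives
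\begin{equation}\label{eq:balance}
\sum_{i\in\Pz}(d_i-q_i)\le-\gamma|\Pz|+\sum_{i\notin\Pz}(q_i-d_i)_+ .
\end{equation}
Now sum \eqref{eq:thermal} over $\Pc$. The exchanges within $\Pc$ cancel. Those with the other nodes contribute at most $-\sum_{l\notin\Pc}\sum_{j\in\Pc}G_{lj}x_j$, which by \eqref{eq:surplus} offsets the last term of \eqref{eq:balance}. Hence,
\begin{equation}\label{eq:Wdot}
\dot W\le-\gamma|\Pz|,
\end{equation}
which proves the time bound.

\smallskip
\noindent\textit{Step 2: The deficits converge.}
We have $d\ge0$, $q_i=0$ whenever $x_i<0$, and $x_-^\top Lx_+\le0$. Therefore,
\begin{equation}\label{eq:hot}
\tfrac{\mathrm d}{\mathrm dt}\,\tfrac12x_-^\top Cx_-\le-x_-^\top Lx_-,
\end{equation}
and $x_-\to0$. Together with \eqref{eq:Wdot}, this shows that $x$ is bounded and hence Lipschitz. Each zone is cold only on a set of times of finite measure, so its deficit tends to zero. The walls form an exponentially stable linear system driven by the zone deficits. Thus $x\to0$, which is (S1).

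\smallskip
\noindent\textit{Step 3: The valves settle.}
Let $W_{\mathrm z}$ be the part of $W$ due to the zones. By \eqref{eq:surplus} and \eqref{eq:balance}, $\dot W_{\mathrm z}\le-\gamma+O(\|x\|)$ whenever $W_{\mathrm z}>0$. So no zone is cold after some finite time. Now let $d$ be constant. If $d_i=0$, then $q_i\to0$ by \eqref{eq:surplus}. If $d_i>0$, then $C_i\dot x_i=d_i+o(1)$ while $x_i<0$, so eventually $x_i\equiv0$ and $q_i=d_i+o(1)$. Thus $h_i(m_i)\to d_i$ for all $i$, which gives (S2).
\end{proof}

\smallskip
The presets use no thermal parameter of the building. For constant loads, the idealization in \eqref{eq:thermostat} can be removed at the cost of an arbitrarily small offset.

\begin{proposition}[Proportional band]\label{prop:band}
In the setting of Theorem~\ref{thm:static}, let $d\in\alpha\Qc$ be constant, and replace \eqref{eq:thermostat} by $k_i=k_i^0\min\{1,(x_i)_+/p\}$. For every $\delta>0$ and all sufficiently small $p>0$, every solution satisfies $\limsup_{t\to\infty}\|x(t)\|_\infty\le\delta$.
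\end{proposition}

The proof is given in Appendix~\ref{app:proofs}.

\begin{remark}[Set-point schedules]
Let the set points depend on the zone and on time, with normalized differences $y_i(t)\in[\underline y,\bar y]\subset(0,\infty)$ to the supply temperature. Then $q_i=(y_i+x_i)h_i(m_i)$, and admissibility means that $[d_i/y_i]_{i=1}^n\in\alpha\Qc$. Property (S1) still holds if $\alpha<\as\underline y/\bar y$. To see this, choose $\as h_i(m_i^*)=d_i/\underline y+\gamma$ on $\Pz$, for a small $\gamma>0$, and $\as h_i(m_i^*)=\min\{d_i,q_i\}/y_i$ elsewhere. Multiplying \eqref{eq:key} by $\underline y$ yields \eqref{eq:balance} with $\gamma\underline y$ in place of $\gamma$.
\end{remark}

\subsection{A limit for all decentralized controllers}

We now show that the level $\as$ cannot be exceeded. A valve that sees only its own zone cannot tell a high load from a cold neighbor. It has to open wide in the first situation, and it does harm by opening wide in the second.

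\begin{theorem}[Converse]\label{thm:converse}
For every $\alpha\in(\as,1)$, there are a building satisfying Assumption~\ref{ass:main} and numbers $\delta,\Delta>0$ with the following property. Suppose that a decentralized controller has, for each constant load in $\alpha\Qc$, a closed-loop solution with converging openings and $\limsup_{t\to\infty}\|x(t)\|_\infty\le\delta$. Then, for some $\alpha$-admissible load, it has a closed-loop solution in which one zone has the deficit $\Delta$ at all times. In particular, no decentralized controller serves level $\alpha$ in this building.
\end{theorem}

\begin{proof}
Let $\lambda=\lambda(\alpha)$. Since \eqref{eq:P} fails, there are, by continuity, $k,\ell,c>0$ with
\begin{equation*}
3\Delta\coloneqq\alpha F(k,\ell,c)-F(k,\lambda c,c)>0.
\end{equation*}
The corresponding flows $(a,b)$ and $(a^*,b^*)$ satisfy \eqref{eq:violation}.

\smallskip
\noindent\textit{Step 1: Choose the heat flux through the walls.}
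By the definition of $\Delta$, and since $b>b^*>0$, there is a $J>0$ with
\begin{equation}\label{eq:J}
\begin{split}
h(b,c)-\alpha h(b^*,c)&<J<h(b,c),\\
J&<\alpha a^*-a-2\Delta .
\end{split}
\end{equation}
For $u\in[0,k]$, let $(a_u,b_u)$ be the flows for the openings $(u,\lambda c)$, and let $w=a-a_u\in[0,a]$. Reducing an opening raises $\sigma$ and lowers $M$, so $b\le b_u\le b+w$. Set $a^*_u=a^*-w/\alpha$ and $b^*_u=b^*+w/\alpha$. By \eqref{eq:violation}, $b-b^*>a^*-a>(1/\alpha-1)a$. Hence $b^*+y/\alpha\le b+y$ for $y\in[0,a]$, and concavity gives
\begin{align*}
\alpha\bigl(h(b^*_u,c)-h(b^*,c)\bigr)&=\int_0^wh'(b^*+y/\alpha,c)\,\mathrm dy\\
&\ge h(b+w,c)-h(b,c).
\end{align*}
Combining this with \eqref{eq:J}, we obtain, for all $u\in[0,k]$,
\begin{equation}\label{eq:slack}
\begin{split}
a_u+2\Delta+J&<\alpha a_u^*,\\
0<h(b_u,c)-J&<\alpha h(b_u^*,c).
\end{split}
\end{equation}

\noindent\textit{Step 2: Construct the building.}
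Let $\nu$ be a large integer. There are $\nu+2$ zones:
\begin{itemize}
\item zone $\ff$, with $c_\ff=\nu$, $\bar k_\ff=k$, and $G_\ff=1$;
\item zones $i=1,\dots,\nu$, with $c_i=c/\nu$, $\bar k_i=\nu$, and $G_i=1/\nu$;
\item zone $0$, with $c_0=\bar k_0=\nu$ and $G_0=1$.
\end{itemize}
For each $i\in\{1,\dots,\nu\}$, one wall joins zone $i$ to zone $\ff$, with conductance $2J/(\nu\Delta)$ on either side. There are no other conductances, and all heat capacities equal one.

Under a constant load and converging openings, \eqref{eq:plant} is an affine system whose coefficients converge to those of an exponentially stable one. So $x$ converges and $\dot x\to0$. We first treat the case $\delta=0$, in which the limit of $x$ is zero and the limiting heat outputs equal the loads.

\smallskip
\noindent\textit{Step 3: Record one history for each zone $0,\dots,\nu$.}
For $i\in\{1,\dots,\nu\}$, consider the openings $k_0=\nu$ and $k_i=\sqrt\nu$, with all other valves closed. Let $d^{(i)}\in\alpha\Qc$ be $\alpha$ times the resulting heat outputs. As $\nu\to\infty$, these openings give $m_0\to1$ and $m_i/c_i\to\infty$, so that
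\begin{equation*}
d^{(i)}_0\to\alpha,\qquad d^{(i)}_i/c_i\to\alpha .
\end{equation*}
Take the solution provided by the hypothesis for the load $d^{(i)}$, and record its pair $(x_i,k_i)$. Its flows at $t=\infty$ are determined by $d^{(i)}$. They vanish outside zones $0$ and $i$, and they satisfy $m_0\to\alpha$ and $m_i/c_i\to\varphi^{-1}(\alpha)$ as $\nu\to\infty$. By \eqref{eq:hyd} and \eqref{eq:preset}, the recorded opening therefore settles at a value $\ell_\nu/\nu$, where $\ell_\nu$ does not depend on $i$ and $\ell_\nu\to\lambda c$.

For zone $0$, let $d^{(0)}$ be $\alpha$ times the heat outputs for $k_0=1/\nu$, with all other valves closed. Record the pair $(x_0,k_0)$ of the corresponding solution. This opening settles at some $\epsilon_\nu\in(0,1/\nu]$.

\smallskip
\noindent\textit{Step 4: Replay the histories simultaneously.}
Give zones $0,\dots,\nu$ their recorded pairs. Give zone $\ff$ the signal $x_\ff\equiv\Delta$ and any $k_\ff$ with $(x_\ff,k_\ff)\in\mathcal C_\ff$. Compute the flows from \eqref{eq:hyd}, and let the walls follow \eqref{eq:thermal}. Finally, \emph{define} the load $d$ by solving the zone equations \eqref{eq:thermal} for it. This load is bounded and measurable, and by construction we have a closed-loop solution. It remains to show that $d$ is $\alpha$-admissible.

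The wall deficits tend to $\Delta/2$. Hence $d(t)-D(k_\ff(t))\to0$, where
\begin{align*}
D_0(u)&=h_0(m_0),\\
D_i(u)&=h_i(m_i)-J/\nu,\qquad i=1,\dots,\nu,\\
D_\ff(u)&=(1+\Delta)h_\ff(m_\ff)+\Delta+J,
\end{align*}
and $m$ denotes the flows for $k_0=\epsilon_\nu$, $k_i=\ell_\nu/\nu$, and $k_\ff=u$. Note that $D_0(u)>0$. As $\nu\to\infty$, uniformly in $u\in[0,k]$,
\begin{gather*}
D_0(u)\to0,\qquad \nu D_i(u)\to h(b_u,c)-J,\\
D_\ff(u)\to(1+\Delta)a_u+\Delta+J\le a_u+2\Delta+J.
\end{gather*}
We compare with the flows
\begin{equation*}
m_\ff^*=(1-\varepsilon)a_u^*,\quad m_i^*=\frac{(1-\varepsilon)b_u^*}{\nu},\quad m_0^*=\varepsilon(a^*+b^*).
\end{equation*}
Their total is $a^*+b^*$, and $m_\ff^*\le a^*=k\sigma^*$, so $m^*\in\Fc$ once $\nu\sigma^*\ge1$. By \eqref{eq:slack} and compactness of $[0,k]$, we can first fix a small $\varepsilon>0$ and then a large $\nu$ such that
\begin{equation*}
0<D_j(u)<\alpha h_j(m_j^*)
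\end{equation*}
for all zones $j$ and all $u\in[0,k]$. Since $\Qc$ is down-closed, the compact set $D([0,k])$ lies in the interior of $\alpha\Qc$. Thus $d$ is $\alpha$-admissible.

\smallskip
\noindent\textit{Step 5: Allow an offset.}
Keep this building fixed and let $\delta>0$. In Step~3, the limiting deficits are now at most $\delta$ in magnitude, and the limiting heat outputs differ from the loads by $O(\delta)$. The limiting openings and the function $D$ therefore change by amounts that vanish uniformly as $\delta\to0$. For small $\delta$, the set $D([0,k])$ remains in the interior of $\alpha\Qc$.
\end{proof}

\subsection{Coordinated valves}

As the benchmark, consider the MaxWeight rule~\cite{tassiulas}, which chooses the openings such that
\begin{equation}\label{eq:maxweight}
[h_i(m_i)]_{i=1}^n\in\operatorname*{arg\,max}_{v\in\Qc}\ \sum_{i=1}^nx_iv_i .
\end{equation}
This is a convex problem. It uses all zone temperatures and the models \eqref{eq:h} and \eqref{eq:hyd}, but no wall model and no forecast.

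\begin{proposition}[Dynamic balancing]\label{prop:coord}
Under Assumption~\ref{ass:main}, rule \eqref{eq:maxweight} serves every level $\alpha<1$ in every building. No controller serves a level $\alpha>1$.
\end{proposition}

The proof is given in Appendix~\ref{app:proofs}. Together, Theorems~\ref{thm:static} and~\ref{thm:converse} and Proposition~\ref{prop:coord} identify the supremum of the levels that can be served in every building. It equals $\as$ for decentralized controllers and $1$ for coordinated ones.

\begin{remark}[Supply temperature]
In physical units, $\Qc$ is proportional to $\Tsup-r$, while the loads do not depend on $\Tsup$. Static balancing thus covers the entire original capacity region once $\Tsup-r$ is raised by any factor above $1/\as$. With the numerical value of $\as$ and $r=20\,^\circ$C, thermostats supplied at $57\,^\circ$C handle every load in the capacity region at $50\,^\circ$C.
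\end{remark}

\section{Numerical Example}\label{sec:example}

The failure that the presets prevent already occurs with two zones. Zone~1 has a large emitter far from the pump, with $(c_1,\bar k_1,G_1)=(0.6,0.5,0.25)$. Zone~2 has a small emitter close to it, with $(c_2,\bar k_2,G_2)=(0.1,5,0.1)$. They share a wall with conductance $0.8$ on either side. Table~\ref{tab:example} evaluates \eqref{eq:h} and \eqref{eq:hyd} for three valve settings.

\begin{table}[t]
\centering
\caption{Flows and heat outputs in the two-zone example.}
\label{tab:example}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{lccccc}
\toprule
Setting & $(k_1,k_2)$ & $m_1$ & $m_2$ & $h_1$ & $h_2$\\
\midrule
Fully open & $(0.5,\,5)$ & 0.089 & 0.894 & 0.0893 & 0.0946\\
Throttled & $(0.5,\,0.8)$ & 0.305 & 0.488 & 0.2623 & 0.0904\\
Presets, $\lambda=4.3$ & $(0.5,\,0.43)$ & 0.366 & 0.315 & 0.2950 & 0.0857\\
\bottomrule
\end{tabular}
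\end{table}

Without presets, that is, with $k^0=\bar k$, the zone deficits $(0.1,0.01)$ and the wall deficit $0.055$ form an equilibrium for the constant load $d\approx(0.1593,0.0606)$. Both valves are fully open near this equilibrium, so the closed loop is locally affine and exponentially stable. For $\Tsup-r=30$~K, zone~1 stays $3$~K too cold. Yet the throttled setting shows that $d\in0.68\,\Qc$. Since $0.68<0.7\le\as$, the presets of Theorem~\ref{thm:static} restore the set point from every initial state. As the table shows, they give up less than $10\%$ of the output of emitter~2 and more than triple that of emitter~1.

The same mechanism works at arbitrarily light loads.

\begin{proposition}[No balancing]\label{prop:none}
For every $\alpha>0$, there are a two-zone building and a constant load in $\alpha\Qc$ for which \eqref{eq:thermostat} with $k^0=\bar k$ has a locally exponentially stable equilibrium with zone deficits $(0.2,0.1)$.
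\end{proposition}

\begin{proof}
Take $c_1=\bar k_1=1$, $c_2=G_1=G_2=\varepsilon$, and $\bar k_2=1/\varepsilon$. At the stated deficits both valves are open, so $\sigma<\varepsilon$, $q_1\le1.2\varepsilon$, and $q_2\le1.1\varepsilon$. Join the zones by a wall with conductance $20(q_2+0.1\varepsilon)$ on either side, and give it the deficit $0.15$. This state is an equilibrium for $d_2=0$ and $d_1=q_1+q_2+0.3\varepsilon\le2.6\varepsilon$, and it is stable as above. Opening only valve~1 gives $h(1/\sqrt2,1)>1/2$. Hence $d\in\alpha\Qc$ for $\varepsilon=\alpha/6$.
\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}

For parallel emitters with a common constant set point and supply temperature, we determined the fraction of the heating capacity that can be guaranteed in every building. It is zero for ideal thermostats without presets, $\as$ with presets proportional to emitter size, and one with coordinated valves. No controller that relies on local temperatures and lets its valves settle improves on $\as$. This proves that coordination can be necessary for comfort, and it gives the exact worst-case price of doing without it.

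These are statements about regulation in the worst building. A particular building may allow a higher level, and the results do not bound the transient cost that an MPC can save by forecasting. The exact constant remains open for branched pipe networks, and for valves that measure their flow or are allowed to oscillate persistently.

\appendix

We first establish the existence of solutions for Theorem~\ref{thm:static} and then prove Propositions~\ref{prop:bounds}--\ref{prop:coord}. We use the following standard fact~\cite{deimling}. A differential inclusion has a solution on $[0,\infty)$ from every initial state if its right-hand side has nonempty compact convex values, is measurable in time, is upper semicontinuous in the state, and grows at most linearly.

\subsection{Existence of closed-loop solutions}\label{app:existence}

The heat outputs allowed by \eqref{eq:hyd} and \eqref{eq:thermostat} need not form a convex set, so we first treat $\sigma$ as a given signal. Let $\Sigma$ be the set of measurable signals with values in $[\underline\sigma,1]$, where $\underline\sigma=(1+(\sum_i\bar k_i)^2)^{-1/2}$. Modulo null sets, $\Sigma$ is a complete lattice. For $\sigma\in\Sigma$, consider \eqref{eq:thermal} with
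\begin{equation*}
q_i\in h_i\bigl(k_i^0\sigma(t)\bigr)B(x_i),
\end{equation*}
where $B(y)$ is $\{0\}$ for $y<0$, $[0,1]$ for $y=0$, and $\{1+y\}$ for $y>0$. By the fact above, this inclusion has a solution from the given initial state.

Let $x$ and $\tilde x$ be such solutions for $\sigma\ge\tilde\sigma$. Since $B$ is nonnegative and monotone, $x_i>\tilde x_i$ implies $q_i\ge\tilde q_i$. Summing the differences of \eqref{eq:thermal} over the nodes with $x_j>\tilde x_j$ shows that $\sum_jC_j(x_j-\tilde x_j)_+$ is nonincreasing. Thus $x\le\tilde x$, and in particular the solution for each $\sigma$ is unique.

Define $k_i$ by \eqref{eq:thermostat} when $x_i\ne0$ and by $h_i(k_i\sigma)=q_i$ when $x_i=0$, and define $\tilde k_i$ likewise. Then $k_i\le\tilde k_i$ almost everywhere. This is clear where $x_i<0$ or $\tilde x_i>0$. At almost all other times, $x_i=\tilde x_i=0$ and both derivatives vanish. There, \eqref{eq:thermal} and $x\le\tilde x$ give $q_i\le\tilde q_i$, and $\sigma\ge\tilde\sigma$ yields the claim.

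Hence $\sigma\mapsto(1+(\sum_ik_i)^2)^{-1/2}$ is an order-preserving map of $\Sigma$ into itself. Every such map of a complete lattice has a fixed point~\cite{tarski}, and a fixed point gives a solution of \eqref{eq:plant}, \eqref{eq:hyd}, and \eqref{eq:thermostat}.

\subsection{Proofs of Propositions~\ref{prop:bounds}--\ref{prop:coord}}\label{app:proofs}

\begin{proofof}{Proposition~\ref{prop:bounds}}
The set of $\alpha$ satisfying \eqref{eq:P} is closed in $(0,1)$. It suffices to show that it contains $0.7$ and no $\alpha\ge0.822$.

Let $\alpha\ge0.822$. Since $\varphi(2.464)<0.822$, we have $\lambda(\alpha)>4.325$. Take $k=1$ and $c=0.4$, so that $\lambda(\alpha)c>1.73$. For $\ell\ge1.73$, we have $\ell\sigma>0.59$ and $h'(\ell\sigma,c)<1/2$, so $\partial_\ell F<0$ by \eqref{eq:dF}. Therefore,
\begin{align*}
F(1,\lambda(\alpha)c,c)&\le F(1,1.73,0.4)<0.6353,\\
\alpha F(1,0.35,c)&>0.822\cdot0.773>0.6354,
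\end{align*}
and \eqref{eq:P} fails.

Let $\alpha=0.7$. Since $\varphi(1.4)>0.7$, we have $\lambda=\lambda(\alpha)<2$. Suppose that \eqref{eq:P} fails for some $k,\ell,c$, which we may take to be positive, and use the notation of \eqref{eq:violation}. With $y=1/(\lambda\sigma)$ and $\eta=1-e^{-y}$, we have $F(k,\lambda c,c)=a+\eta b$. Moreover, \eqref{eq:violation} and $a^*\le k=a/\sigma$ give
\begin{equation*}
F(k,\ell,c)\le a+b,\qquad F(k,\ell,c)\le a/\sigma+\eta b .
\end{equation*}
If $\eta\ge\alpha$, the first bound contradicts the failure. Otherwise, average the two bounds with weights $1-\theta$ and $\theta=(\alpha-\eta)/(\alpha(1-\eta))\in(0,1)$. This gives $\alpha F(k,\ell,c)\le(\alpha+\chi)a+\eta b$, where
\begin{equation*}
\chi=\frac{\alpha-\eta}{1-\eta}\Bigl(\frac1\sigma-1\Bigr)=(1-0.3e^y)(\lambda y-1).
\end{equation*}
Both factors are nonnegative, and $e^y\ge ey$. Hence $\chi\le(1-0.8y)(2y-1)\le0.225$. So $\alpha+\chi<1$, which is again a contradiction.
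\end{proofof}

\begin{proofof}{Proposition~\ref{prop:band}}
The closed-loop vector field is locally Lipschitz. It is also cooperative, because raising $x_j$ can only lower $\sigma$, and hence $q_i$ for $i\ne j$. Such a system preserves the order of solutions, and a solution that starts where the vector field is nonpositive is nonincreasing~\cite{smith}.

The vector $L^{-1}\mathbf 1$ is strictly positive. For large $s$, the point $sL^{-1}\mathbf 1$ lies above the initial state, and the vector field there is nonpositive. At $x=0$, the vector field is nonnegative. The solution from $sL^{-1}\mathbf 1$ therefore decreases to an equilibrium $x^p\ge0$, and $\limsup_{t\to\infty}x(t)\le x^p$. Since $q\ge0$ and $L^{-1}$ is nonnegative, $x^p\le L^{-1}d$.

As $p\to0$, every limit point of such equilibria and their openings is a constant solution for \eqref{eq:thermostat}. By Theorem~\ref{thm:static}, its deficits are zero. So all these equilibria satisfy $\|x^p\|_\infty\le\delta$ for small $p$. Finally, $x_-\to0$ by \eqref{eq:hot}.
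\end{proofof}

\begin{proofof}{Proposition~\ref{prop:coord}}
The maximizers in \eqref{eq:maxweight} form a compact convex set that is upper semicontinuous in $x$, so solutions exist. Let $v$ be the selected maximizer. Since $d\in\Qc$ for $t\ge t_0$,
\begin{align*}
\tfrac{\mathrm d}{\mathrm dt}\,\tfrac12x^\top Cx&=-x^\top Lx+\sum_ix_i(d_i-v_i)-\sum_ix_i^2v_i\\
&\le-x^\top Lx,
\end{align*}
which gives (S1). As $\Qc$ is down-closed, $v_i=0$ whenever $x_i<0$, and $v$ also maximizes $\sum_i(x_i)_+v_i$. Choose $\gamma>0$ with $\gamma\mathbf 1\in(1-\alpha)\Qc$. Comparing $v$ with $d+\gamma\mathbf 1\in\Qc$ and summing over the zones gives
\begin{equation*}
\tfrac{\mathrm d}{\mathrm dt}\,\tfrac12\sum_iC_i(x_i)_+^2\le-\bigl(\gamma-O(\|x\|)\bigr)\sum_i(x_i)_+ .
\end{equation*}
So no zone is cold after some finite time, and (S2) follows as in Step~3 of the proof of Theorem~\ref{thm:static}.

If a controller serves level $\alpha$, then every constant load in $\alpha\Qc$ equals the limiting heat output, which lies in $\Qc$. Hence $\alpha\le1$.
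\end{proofof}

\end{document}
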